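# On Descents along Randomized (Pairwise) Means: Two Probes Remove All Spurious Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** In practice, Median-of-Means (MoM) learning is carried out by a descent that redraws the data blocks at each step and follows the gradient of a median block. Redrawing is believed to remove spurious local optima, and the existing convergence theory assumes that it does. We show that it does not, and we find a modification that does. Scoring blocks by their losses fails with a single outlier. Scoring them by projecting their gradients on one learned direction, or *probe*, fails for a broad class of training criteria. With two probes, trained on the logarithm of the distance between the scores of two random blocks, *every* local optimum yields a gradient estimate with optimal, dimension-free error, up to the breakdown point 1/2. The reason is that the logarithm is subharmonic in the plane but not on the line. We also prove that plain noisy stochastic gradient ascent trains the probes in polynomial time. The resulting algorithm stores $O(d)$ numbers and computes no eigenvectors or sample weights. It minimizes convex pointwise or pairwise risks at the sub-Gaussian rate, under heavy tails and adversarial outliers.

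## 1. Introduction

The tournaments of Lugosi and Mendelson (2020) compare candidates by a majority vote over blocks of data. They learn from heavy-tailed samples with the confidence one would expect from Gaussian ones, but their winner is hard to compute. Applications therefore rely on a local substitute: at each step, draw new blocks, select one with median score, and follow its gradient. The score is the loss of the block in Lecué, Lerasle and Mathieu (2020), and its loss relative to one challenger in Lecué and Lerasle (2020). This reshuffling is a main motivation of Laforgue, Clémençon and Bertail (2019), who studied medians of randomized means and $U$-statistics and used the descent for metric learning.

The statistical guarantees for these methods concern global optima, which a descent need not find. Lecué, Lerasle and Mathieu prove convergence by assuming that the reshuffled objective has no stationary point besides its minimum, and they support this with plots (Assumption H-5 and Remark 5 of their arXiv version). This leaves a basic question. Can a local method, which only samples blocks and takes gradient steps, reach the accuracy of a tournament?

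We show that it can, provided that blocks are scored in the plane. Let $G,G'\in\mathbb R^d$ be the gradients of two independent random blocks, let $s>0$, and consider

$$
F(V)=\mathbb E\log\Big(1+\frac{\|V(G-G')\|^2}{s^2}\Big)-\|V\|^2,\qquad V\in\mathbb R^{2\times d}.\tag{1}
$$

The two rows of $V$ are the probes, and $VG$ is the score of a block. We keep the blocks whose median distance to the other blocks, in score, is at most $s$, and we average their gradients. Theorem 1 states that **any local maximum of (1) gives an estimate whose error is optimal up to a constant factor**. The corresponding statement is false for losses (Proposition 1) and for one probe (Theorem 2). Theorem 3 turns this into a polynomial-time stochastic gradient method for convex risks, pairwise ones included.

The rate itself is not new. For mean estimation it is due to Lugosi and Mendelson (2019). It has been reached in polynomial time by semidefinite programming (Hopkins, 2020; Cherapanamjeri et al., 2019; Depersin and Lecué, 2022) and by spectral reweighting (Lei et al., 2020; Diakonikolas et al., 2020; Hopkins et al., 2020). Such estimators can be applied to gradients (Prasad et al., 2020). Three lines of work are closer to our question.

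- Cheng et al. (2020) and Zhu et al. (2022) prove that a nonconvex formulation of robust mean estimation has no bad stationary point. Its variables are one weight per observation, and its objective is the spectral norm of a covariance matrix, which is not an expectation over minibatches. Zhu et al. show that this property holds exactly for contamination below 1/3.
- Gao et al. (2019) give adversarial objectives suited to stochastic gradient methods. Their guarantees concern global optima.
- Clipped stochastic gradient descent uses $O(d)$ memory, but the bound of Das et al. (2024) loses a fourth root of the effective dimension in the confidence term. The streaming filters of Diakonikolas et al. (2022) have dimension-free error and store polylogarithmically many vectors.

To our knowledge, (1) is the first smooth, unconstrained sample-average objective all of whose local optima give the optimal error. We also know of no earlier analysis of a stochastic gradient method that reaches this error while storing a constant number of vectors.

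Several ideas are borrowed. Maximizing a robust spread of projections goes back to projection pursuit (Li and Chen, 1985). That a second-moment bound on retained points certifies their mean is the principle behind the spectral methods above. Adding rows to a nonconvex problem and averaging its second-order conditions is familiar from low-rank semidefinite programming (Bandeira et al., 2016; Mei et al., 2017). Maximizers of products of complex linear forms appear in the plank problem (Ortega-Moreno, 2021). Using entropy dissipation without any mixing assumption follows Balasubramanian et al. (2022).

Section 2 sets up the framework, Section 3 states the results, and Section 4 concludes. All proofs come after the conclusion.

## 2. Background - Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix, and $\mathbb I\{\cdot\}$ for an indicator. The median of $K$ numbers is the $\lceil K/2\rceil$-th smallest. The letter $C$ denotes universal constants whose value may change from line to line.

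### 2.1. Randomized (Pairwise) Means

Let $Z_1,\dots,Z_n$ be i.i.d. and let $\mathcal U\subset\mathbb R^d$ be closed and convex. We wish to minimize over $\mathcal U$ the risk $\mathcal R(u)=\mathbb E\,\ell(u;Z_1,Z_2)$, where $\ell$ is symmetric in the two observations. Ranking and metric learning have this form. A pointwise loss is covered by averaging it over the two observations.

We assume that $h_u=\nabla_u\ell(u;\cdot,\cdot)$ is continuous in $u$ and square integrable, with mean $\nabla\mathcal R(u)$. An adversary may inspect the sample and replace $n_o$ observations arbitrarily before the algorithm starts.

**Blocks.** For simplicity, $n=KB$ with $B$ even. A *randomized block* is a uniformly distributed subset $I\subset\{1,\dots,n\}$ of size $B$. Its gradient is the $U$-statistic

$$
g_I(u)=\binom B2^{-1}\sum_{i<j,\ i,j\in I}h_u(Z_i,Z_j).
$$

We denote by $Q_u$ the law of $g_I(u)$ given the possibly corrupted data.

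**Variance and complexity.** For a real symmetric kernel $h$, put $\sigma_1^2(h)=\operatorname{Var}(\mathbb E[h(Z_1,Z_2)\mid Z_1])$ and $\sigma_2^2(h)=\operatorname{Var}(h(Z_1,Z_2))-2\sigma_1^2(h)$. Let $\sigma_j^2$ be the supremum of $\sigma_j^2(\langle v,h_u\rangle)$ over $u\in\mathcal U$ and unit vectors $v$. On uncorrupted data, Hoeffding's variance formula gives

$$
\operatorname{Var}\langle v,g_I(u)\rangle\le \nu_B^2:=\frac{4\sigma_1^2}{B}+\frac{2\sigma_2^2}{B(B-1)}.
$$

Complexity is measured, again on uncorrupted data, by the expected error of the ordinary empirical gradient:

$$
\omega=\mathbb E\sup_{u\in\mathcal U}\Big\|\frac2n\sum_{i=1}^{n/2}h_u(Z_{2i-1},Z_{2i})-\nabla\mathcal R(u)\Big\|.
$$

Both $\nu_B$ and $\omega$ are assumed finite.

### 2.2. Median-of-Means Descent

**The reshuffled objective.** At each step, the usual descent draws $K$ blocks, either independently or as a uniform random partition. It then follows the gradient of the block with median loss. This is a stochastic gradient method for

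$$
\Phi(u)=\mathbb E\big[\operatorname{median}\big(L_{I_1}(u),\dots,L_{I_K}(u)\big)\ \big|\ \text{data}\big],
$$

where $L_I(u)$ is the average loss on block $I$.

**The property behind tournaments.** The estimator of Lugosi and Mendelson (2019) rests on the following property of block means.

**Definition 1.** A law $Q$ on $\mathbb R^d$ is *$(r,\varepsilon)$-concentrated around $\mu$* if $Q\{x:|\langle v,x-\mu\rangle|>r\}\le\varepsilon$ for every unit vector $v$.

For $\varepsilon<1/2$, this determines $\mu$ up to $2r$. The exceptional set depends on $v$, and typical points may lie at distance $r\sqrt d$ from $\mu$. The computational task is to locate $\mu$ within $O(r)$ without inspecting all directions.

## 3. Theoretical Results

### 3.1. Reshuffling Alone Is Not Enough

Least median of squares is known to have many local minima (Steele and Steiger, 1986). An elementary argument shows that averaging over blocks does not remove them.

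**Proposition 1.** *Let $d=1$ and consider the losses $|Y_i-uX_i|^q$, with $q\in\{1,2\}$. Suppose that $(X_i,Y_i)_{i<n}$ are i.i.d. with a density. Fix $u_0\in\mathbb R$ and $\eta>0$, and set $(X_n,Y_n)=(\lambda,\lambda u_0)$. Under either sampling scheme, almost surely and for all large $\lambda$, there are points $u_-<u_0<u_+$ within $\eta$ of $u_0$ such that $\Phi(u_\pm)>\Phi(u_0)$. In particular, $\Phi$ has a local minimum within $\eta$ of $u_0$.*

For partitions with $K\ge3$, the value $\Phi(u)$ lies between the smallest and the largest loss of the first $n-1$ observations. The global minimizers therefore stay in a bounded set that does not depend on the outlier, while the local minimum can be placed anywhere. So the assumption behind the existing convergence theorem can fail with one outlier, whatever the number of blocks.

### 3.2. Two Probes Are Enough

Let $Q$ be any law with bounded support in $\mathbb R^d$. Define $F$ by (1), with $G,G'$ independent of law $Q$. We call $V$ a *stable point* if $\nabla F(V)=0$ and $\nabla^2F(V)\preceq0$. Every local maximum is a stable point, and $F$ attains its maximum. The set of *central* points and its mean are

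$$
\mathcal C_V=\big\{x:\ Q\{x':\|V(x-x')\|\le s\}\ge\tfrac12\big\},\qquad \hat\mu_V=\mathbb E[G\mid G\in\mathcal C_V].
$$

**Theorem 1.** *Let $Q$ be $(r,\varepsilon)$-concentrated around $\mu$, with $0<\varepsilon<1/2$, and put $\alpha=1-2\varepsilon$. Let $V$ be any stable point of $F$.*

1. *If $s\ge2r/\alpha$, then $Q(\mathcal C_V)\ge1/2$.*
2. *For any $s>0$, if $Q(\mathcal C_V)\ge1/2$, then*
$$
\|\hat\mu_V-\mu\|\le r+\frac{4s}{\sqrt\alpha}.
$$

With $s=2r/\alpha$, the error is at most $9r/\alpha^{3/2}$. It depends neither on the dimension nor on the size of the outliers. The range of $\varepsilon$ cannot be extended, since an equal mixture of two point masses is $(0,1/2)$-concentrated around each of them.

**Remark 1** (Choice of the scale). The condition $Q(\mathcal C_V)\ge1/2$ is observable. One may start with $s$ equal to the diameter of the support and halve it for as long as the condition holds at the stable point found. The last successful value is below $4r/\alpha$, so neither $r$ nor $\varepsilon$ has to be known.

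**Remark 2** (Other norms). Suppose that the error is measured in a norm whose dual satisfies $\|v+w\|_*^2+\|v-w\|_*^2\le2\|v\|_*^2+2S^2\|w\|_*^2$. Use dual unit vectors in Definition 1, and penalize the rows of $V$ by $\|v_1\|_*^2+\|v_2\|_*^2$. The same proof, with second differences in place of second derivatives, bounds the error at every local maximum by $r+4Ss/\sqrt\alpha$.

### 3.3. One Probe Is Not Enough

The second row of $V$ cannot be traded for another choice of function in place of the logarithm.

**Theorem 2.** *Let $\chi:\mathbb R\to\mathbb R$ be even, $C^2$, Lipschitz, nonconstant and nondecreasing on $[0,\infty)$, and let $0<\varepsilon<1/2$. There is $c>0$ such that the following holds for all large $A$. Some law $Q$ on $\mathbb R^2$, supported in the ball of radius $2A$ and giving mass at least $1-\varepsilon$ to the unit ball, admits a local maximum $v$ of*

$$
F_\chi(v)=\mathbb E\,\chi(\langle v,G-G'\rangle)-\|v\|^2
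$$

*for which the second coordinate of $\mathbb E[G\mid\langle v,G\rangle]$ is almost surely at least $c\sqrt A$.*

This law is $(1,\varepsilon)$-concentrated around $0$. Yet every rule that selects or weights blocks according to the score $\langle v,G\rangle$ has error at least $c\sqrt A$. With two probes, the error stays bounded as $A\to\infty$. When $\chi$ is not convex, as for $\chi(y)=\log(1+y^2)$, the proof gives the stronger lower bound $cA$.

### 3.4. Learning with Randomized (Pairwise) Means

We first check that randomized blocks have the required property, uniformly in the parameter. Laforgue, Clémençon and Bertail kept fixed partitions for the matches of their tournament, because one observation can enter many randomized blocks. Hoeffding's (1963) averaging over partitions, also used by Mathieu and Minsker (2021), removes this difficulty.

**Proposition 2.** *Let $\delta\in(0,1)$, $K\ge\max\{32n_o,\ 512\log(2/\delta)\}$ and*

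$$
r=256\,\omega+12\,\nu_B.
$$

*With probability at least $1-\delta$, for all $u\in\mathcal U$, the law $Q_u$ is $(r,1/8)$-concentrated around $\nabla\mathcal R(u)$ and satisfies $Q_u\{x:\|x-\nabla\mathcal R(u)\|>r\sqrt K\}\le1/8$.*

Thus $r$ is of order $\omega+\sigma_1\sqrt{K/n}+\sigma_2K/n$. For the mean of a vector with covariance $\Sigma$, take the loss $\|u-z\|^2/2$ and $K$ of the smallest admissible order. Then

$$
r\le C\sqrt{\frac{\operatorname{tr}\Sigma}{n}}+C\sqrt{\frac{\|\Sigma\|_{\rm op}\,(\log(2/\delta)+n_o)}{n}},
$$

which is the optimal rate (Lugosi and Mendelson, 2019; Diakonikolas et al., 2020). Theorem 1 with $\varepsilon=1/8$ now gives the following.

**Corollary 1.** *On the event of Proposition 2, let $s\ge3r$. For every $u\in\mathcal U$ and every stable point $V$ of the criterion built on $Q_u$, we have $\|\hat\mu_V-\nabla\mathcal R(u)\|\le5s$. If $\mathcal R$ is convex with minimizer $u^*$, then*

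$$
\langle\hat\mu_V,u-u^*\rangle\ge\mathcal R(u)-\mathcal R(u^*)-5s\|u-u^*\|.
$$

So the step $-\hat\mu_V$ points towards $u^*$ until the statistical accuracy is reached. This is the property that was previously assumed of MoM descent.

**The algorithm.** Stable points need not be computed. It suffices to take noisy stochastic gradient steps on (1) and to accept or reject blocks along the way. Let $\mathcal U$ have finite diameter $\rho$, and let $\Pi$ be the projection onto $\mathcal U$. Given $s$, $\Lambda$ and $T$, set

$$
\tau=K^{-3},\qquad N=\lceil K^4\log K\rceil,\qquad m=\lceil8\log(2\Lambda/s)\rceil,\qquad \eta=\frac{\rho}{\Lambda\sqrt T}.
$$

Start from $u_1\in\mathcal U$. For $t=1,\dots,T$, run the following *epoch*.

1. Draw $V_0\in\mathbb R^{2\times d}$ with i.i.d. $\mathcal N(0,\frac1{2K})$ entries.
2. For $j=0,\dots,N-1$:
   - Draw $m+1$ independent randomized blocks, with gradients $G_0,\dots,G_m$ at $u_t$.
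   - Call $x'$ a *neighbour* of $x$ if $\|x-x'\|\le s\sqrt K$ and $\|V_j(x-x')\|\le s$. Accept $G_0$ if $\|G_0\|\le\Lambda$ and at least half of $G_1,\dots,G_m$ are its neighbours.
   - With $D=(G_0-G_1)\,\mathbb I\{\|G_0-G_1\|\le s\sqrt K\}$ and a new standard Gaussian matrix $\Xi_j$, set
$$
V_{j+1}=e^{-\tau}\Big(V_j+\tau\,\frac{(V_jD)D^\top}{s^2+\|V_jD\|^2}\Big)+\sqrt{\frac{1-e^{-2\tau}}{2K}}\ \Xi_j.\tag{2}
$$
3. Let $\hat g_t$ be the sum of the accepted gradients divided by $N$. Set $u_{t+1}=\Pi(u_t-\eta\hat g_t)$.

The output is $\bar u=T^{-1}\sum_{t\le T}u_t$. Blocks can be processed one at a time, so the algorithm stores $O(d)$ numbers besides the current block.

The criterion is not concave, and we do not show that the chain (2) mixes. Instead we prove that the second-order condition used in Theorem 1 holds on average along its path. This yields a small bias.

**Proposition 3.** *Let $K\ge10$. Let $Q$ be $(r,1/8)$-concentrated around $\mu$, with $Q\{x:\|x-\mu\|>r\sqrt K\}\le1/8$. Let $s\ge18r$ and $\Lambda\ge\|\mu\|+s\sqrt K$. An epoch run on independent draws from $Q$ returns a vector $\hat g$ such that $\|\hat g\|\le\Lambda$ and*

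$$
\|\mathbb E\hat g-p\mu\|\le Cs\qquad\text{for some }p\in[1/8,1].
$$

**Theorem 3.** *Suppose that $\mathcal R$ is convex and that, for some $u^*\in\mathcal U$ and $\kappa\ge0$,*

$$
\mathcal R(u)-\mathcal R(u^*)\ge\tfrac\kappa2\|u-u^*\|^2\qquad\text{for all }u\in\mathcal U.
$$

*Take $K$ and $r$ as in Proposition 2, $s\ge18r$, and $\Lambda\ge\sup_{\mathcal U}\|\nabla\mathcal R\|+s\sqrt K$. With probability at least $1-2\delta$,*

$$
\mathcal R(\bar u)-\mathcal R(u^*)\le C\min\Big\{\rho s,\ \frac{s^2}{\kappa}\Big\}+C\rho\Lambda\sqrt{\frac{\log(e/\delta)}{T}}.
$$

The first term is the statistical error, with $s^2/0=\infty$. The second is the usual optimization error of a stochastic gradient method. An epoch uses $O(K^4\log K\,\log(2\Lambda/s))$ blocks, a number with no explicit dependence on $d$. Nothing is assumed about the gradients at the outliers.

### 3.5. Discussion - Further Extensions

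The proof of Proposition 2 also covers the empirical law of the $K$ gradients of a single partition. In that case $F$ is a finite sum, is real analytic, and has a Lipschitz gradient and compact superlevel sets. Ordinary gradient ascent, with a small constant step and a Gaussian initial point, then converges almost surely to a stable point (Absil et al., 2005; Lee et al., 2019). A sub-Gaussian mean estimator is thus obtained by running gradient ascent on (1) and averaging the central block means.

The results have limits. The exponent of $K$ is surely not optimal, and spectral methods have better proven running times. The probes are restarted whenever $u$ moves, and we do not analyze warm starts. Theorem 3 needs an upper bound on $r$. Its rate involves the complexity of the gradients, which can exceed the localized complexity of the losses that governs an exhaustive tournament. Theorem 2 concerns criteria of the form $F_\chi$, not every conceivable dynamics with one probe.

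## 4. Conclusion

Reshuffling the blocks does not protect MoM descent from spurious optima. Neither does one probe trained on a pairwise criterion. Two probes do: on the line, outliers can make the logarithmic criterion concave in the direction of an attack, while in the plane each pair of blocks contributes nonnegatively to its Laplacian. Every local optimum therefore certifies the blocks that it retains, and a stochastic gradient method on randomized blocks reaches the sub-Gaussian rate.

## Technical Proofs

We use throughout the function $\psi(y)=\log(1+\|y\|^2)$ on $\mathbb R^2$. Its gradient is $2y/(1+\|y\|^2)$, and direct computation gives

$$
\|\nabla\psi\|\le1,\qquad 0\le\langle y,\nabla\psi(y)\rangle\le2,\qquad \|\nabla^2\psi\|_{\rm op}\le2,\qquad \Delta\psi(y)=\frac4{(1+\|y\|^2)^2}.\tag{3}
$$

### Proof of Proposition 1

For $y\ge0$, let $M(u,y)$ be the expected median when the loss of observation $n$ is replaced by $y$. For each draw of the blocks, the median is continuous in $(u,y)$ and nondecreasing in $y$. To show that $M(u_0,y)>M(u_0,0)$ for some $y$, it is enough to find one draw for which the median strictly increases.

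For independent blocks, take a draw in which every block contains $n$. For partitions, group $n$ with the $B-1$ smallest of the other losses at $u_0$. Almost surely these losses are positive and, at $y=0$, the block means are distinct. The block containing $n$ has the smallest mean at $y=0$ and the largest for large $y$, so the median strictly increases.

Fix such a $y$ and put $u_\pm=u_0\pm y^{1/q}/\lambda$. Then $\Phi(u_0)=M(u_0,0)$, while $\Phi(u_\pm)=M(u_\pm,y)\to M(u_0,y)$ as $\lambda\to\infty$. ∎

### Proof of Theorem 1

Write $D=G-G'$ and $Y=VD/s$.

**First-order condition.** The derivative of $t\mapsto F(tV)$ vanishes at $t=1$. Hence $2\|V\|^2=\mathbb E\langle Y,\nabla\psi(Y)\rangle\le2$, so $\|V\|\le1$.

**Second-order condition.** Fix a unit vector $e\in\mathbb R^d$. The function $\zeta\mapsto F(V+\zeta e^\top)$ on $\mathbb R^2$ has nonpositive Laplacian at $0$. By (3), this reads

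$$
\mathbb E\Big[\frac{\langle e,D\rangle^2}{s^2}\cdot\frac{4}{(1+\|Y\|^2)^2}\Big]\le4.
$$

The integrand is nonnegative. Restricting it to $\{\|Y\|\le1\}$ gives

$$
\mathbb E\big[\langle e,D\rangle^2\,\mathbb I\{\|VD\|\le s\}\big]\le4s^2.\tag{4}
$$

**Part 1.** Let $\theta$ be uniform on the unit circle. Since $\|V^\top\theta\|\le1$, we have $Q\{x:|\langle\theta,V(x-\mu)\rangle|>r\}\le\varepsilon$ for every $\theta$. If $\|V(x-\mu)\|>r/\alpha$, then

$$
\mathbb P_\theta\{|\langle\theta,V(x-\mu)\rangle|\le r\}\le\tfrac2\pi\arcsin\alpha\le\alpha.
$$

By Fubini's theorem, $Q\{x:\|V(x-\mu)\|>r/\alpha\}\le\varepsilon/(1-\alpha)=1/2$. The complementary set has mass at least $1/2$, and the scores of any two of its points are within $2r/\alpha\le s$ of each other. It is therefore contained in $\mathcal C_V$.

**Part 2.** Fix a unit vector $e$ and put $b(x)=(|\langle e,x-\mu\rangle|-r)_+$. For $x\in\mathcal C_V$, consider the points $x'$ with $\|V(x-x')\|\le s$ and $|\langle e,x'-\mu\rangle|\le r$. They have mass at least $1/2-\varepsilon=\alpha/2$, and each satisfies $|\langle e,x-x'\rangle|\ge b(x)$. Thus

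$$
\frac\alpha2\,b(x)^2\le\mathbb E\big[\langle e,x-G'\rangle^2\,\mathbb I\{\|V(x-G')\|\le s\}\big].\tag{5}
$$

Integrate over $x\in\mathcal C_V$. By (4) and $Q(\mathcal C_V)\ge1/2$, we get $\mathbb E[b(G)^2\mid G\in\mathcal C_V]\le16s^2/\alpha$. Hence $|\langle e,\hat\mu_V-\mu\rangle|\le r+4s/\sqrt\alpha$. Taking the supremum over $e$ ends the proof. ∎

### Proof of Theorem 2

Write $G-G'=(D_1,D_2)$. We may assume that $\chi(0)=0$.

**Nonconvex $\chi$.** Choose $y_0>0$ with $\chi''(y_0)<0$. Then $\chi'(y_0)>0$, since otherwise $y_0$ would minimize $\chi'$ on $(0,\infty)$ and $\chi''(y_0)$ would vanish. Choose $p>0$ small, and then $q>0$ small, so that $2p+q\le\varepsilon$ and

$$
4p(1-2p)\chi''(y_0)+8p^2\chi''(2y_0)<0,\qquad q\chi''(0)+2p\chi''(y_0)<0.\tag{6}
$$

Let $J$ be the difference of two independent variables, each equal to $1$ or $-1$ with probability $p$ apiece and to $0$ otherwise. Define $t>0$ by $2t^2=\mathbb E[y_0J\chi'(y_0J)]$, and put $a=y_0/t$. None of these numbers depends on $A$.

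Let $Q$ give mass $p$ to each of $(\pm a,A)$, mass $q$ to $(0,A)$, and the remaining mass to the origin. Take $v=(t,0)$. Then $\partial_1F_\chi(v)=0$ by the choice of $t$. The symmetry of $Q$ under $x_1\mapsto-x_1$ gives $\partial_2F_\chi(v)=\partial_1\partial_2F_\chi(v)=0$. Finally,

$$
\partial_1^2F_\chi(v)=a^2\,\mathbb E[J^2\chi''(y_0J)]-2,
$$

$$
\partial_2^2F_\chi(v)=2A^2(1-2p-q)\big(q\chi''(0)+2p\chi''(y_0)\big)-2.
$$

Both are negative by (6), so $v$ is a strict local maximum. Given any value of the score, the second coordinate of $G$ has conditional mean at least $qA$.

**Convex $\chi$.** Let $L=\lim_{y\to\infty}\chi'(y)\in(0,\infty)$. Take $G=(U+A\beta_1,\ P\beta_2)$, where $P=\varepsilon\sqrt{A/512}$, $U$ is uniform on $[-1,1]$, and $\beta_1,\beta_2$ are Bernoulli variables of mean $\varepsilon/2$, all independent. The conditions on the support and on the unit ball hold for large $A$.

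Let $t^*\ge0$ maximize the even function $f(t)=F_\chi(t,0)$. For large $A$, we have $|D_1|\ge A/2$ with probability at least $\varepsilon/2$. Also $\chi(y)\ge L|y|/2$ for large $|y|$. At $t_0=\varepsilon LA/16$, this gives

$$
f(t_0)\ge\varepsilon LAt_0/8-t_0^2=t_0^2.
$$

On the other hand, $f(t)\le2LAt$ for $t\ge0$. Hence $t^*\ge t_0^2/(2LA)=LP^2$.

The variable $D_2$ is centered and independent of $D_1$, so $\partial_2F_\chi(t,0)=0$ for every $t$. The density of $D_1$ is at most $1/2$, and $\chi''\ge0$ has integral $2L$. Therefore

$$
\partial_2^2F_\chi(t^*,0)\le P^2\,\mathbb E\chi''(t^*D_1)-2\le P^2L/t^*-2\le-1.
$$

By continuity, $F_\chi(t,w)\le F_\chi(t,0)\le F_\chi(t^*,0)$ near $(t^*,0)$. So $v=(t^*,0)$ is a local maximum. The second coordinate of $G$ is independent of the score and has mean $\varepsilon P/2$. ∎

### Proof of Proposition 2

We may assume $r>0$. A randomized block contains a corrupted index with probability at most $n_oB/n\le1/32$. It is thus enough to prove both bounds for uncorrupted data, with $3/32$ in place of $1/8$.

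Fix a partition $I_1,\dots,I_K$. The processes $\xi_k(u)=g_{I_k}(u)-\nabla\mathcal R(u)$ are independent and centered. Each $g_{I_k}$ is the average, over the perfect matchings of $I_k$, of a mean over $B/2$ disjoint pairs. Jensen's inequality therefore gives $\mathbb E\sup_u\|K^{-1}\sum_k\xi_k(u)\|\le\omega$. With independent signs $\epsilon_k$, desymmetrization yields

$$
\mathbb E\sup_u\Big\|\frac1K\sum_k\epsilon_k\xi_k(u)\Big\|\le2\omega.\tag{7}
$$

Let $\varphi(x)=\min\{1,(2|x|-1)_+\}$. This function is 2-Lipschitz and lies between $\mathbb I\{|x|>1\}$ and $\mathbb I\{|x|>1/2\}$. Define

$$
S=\sup_{u,\ \|v\|=1}\frac1K\sum_k\varphi\Big(\frac{\langle v,\xi_k(u)\rangle}{r}\Big),\qquad S'=\sup_u\frac1K\sum_k\mathbb I\{\|\xi_k(u)\|>r\sqrt K\}.
$$

By Chebyshev's inequality, symmetrization and contraction (Ledoux and Talagrand, 1991), together with (7),

$$
\mathbb ES\le\frac{4\nu_B^2}{r^2}+\frac{8\omega}{r}\le\frac1{16}.
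$$

For $S'$, use Markov's inequality, the Cauchy–Schwarz inequality, and Khintchine's inequality $(\sum_k\|x_k\|^2)^{1/2}\le2\,\mathbb E\|\sum_k\epsilon_kx_k\|$. They give

$$
\mathbb ES'\le\frac1{Kr}\,\mathbb E\sup_u\Big(\sum_k\|\xi_k(u)\|^2\Big)^{1/2}\le\frac{4\omega}{r}\le\frac1{16}.
$$

Changing one block changes $S$ by at most $1/K$. The bounded differences inequality gives $\mathbb Ee^{\lambda(S-\mathbb ES)}\le e^{\lambda^2/(8K)}$ for all $\lambda>0$. Let $\bar S$ be the average of $S$ over all partitions. By Jensen's inequality, $\bar S$ satisfies the same bound, whence $\mathbb P\{\bar S>3/32\}\le e^{-K/512}\le\delta/2$. The same holds for the average $\bar S'$ of $S'$.

Each block of a uniform partition is a randomized block. For all $u$ and $v$, the two probabilities to be controlled are therefore at most $\bar S$ and $\bar S'$. ∎

### Proof of Proposition 3

Set $W_j=\sqrt{2K}\,V_j$, and let $X_j=D/(s\sqrt{2K})$ be the rescaled difference used at step $j$. The $X_j$ are i.i.d., satisfy $\|X_j\|\le1$, and $X_j$ is independent of $W_j$. The recursion (2) becomes

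$$
W_j^+=W_j+\tau K\,\nabla\psi(W_jX_j)X_j^\top,\qquad W_{j+1}=e^{-\tau}W_j^++\sqrt{1-e^{-2\tau}}\ \Xi_j.
$$

The matrix $W_0$ has the standard Gaussian law $\gamma$.

Let $X,X'$ be independent copies of $X_0$, and put $H(W)=\mathbb E\psi(WX)$. Let $\mathcal Lf=\Delta f-\langle W,\nabla f\rangle$ be the Ornstein–Uhlenbeck generator. Fix a unit vector $e\in\mathbb R^d$, and let $\Delta_e$ be the Laplacian along the plane $\{\zeta e^\top:\zeta\in\mathbb R^2\}$. By (3),

$$
\begin{aligned}
\Delta_eH(W)&=\mathbb E\,\frac{4\langle e,X\rangle^2}{(1+\|WX\|^2)^2},\\
\mathcal LH(W)&=\mathbb E\Big[\frac{4\|X\|^2}{(1+\|WX\|^2)^2}-\frac{2\|WX\|^2}{1+\|WX\|^2}\Big],\\
\|\nabla H(W)\|^2&=\mathbb E\big[\langle X,X'\rangle\langle\nabla\psi(WX),\nabla\psi(WX')\rangle\big].
\end{aligned}\tag{8}
$$

**Step 1: size of the probes.** Write $W_j=W_j^0+W_j^1$, where $W_0^0=W_0$ and $W_{j+1}^0=e^{-\tau}W_j^0+\sqrt{1-e^{-2\tau}}\,\Xi_j$. Then $W_j^0$ has law $\gamma$, $W_0^1=0$, and

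$$
W^1_{j+1}=e^{-\tau}\big(W^1_j+\tau K\,\nabla\psi(W_jX_j)X_j^\top\big).
$$

By (3), $\langle W_j^1X_j,\nabla\psi(W_jX_j)\rangle\le2+\|W_j^0X_j\|$, and the right-hand side has mean at most $2+\sqrt2$. Consequently,

$$
\mathbb E\|W^1_{j+1}\|^2\le e^{-2\tau}\big(\mathbb E\|W^1_j\|^2+8\tau K\big).
$$

Induction, and then Jensen's inequality, give for every $j$

$$
\mathbb E\|W_j^1\|^2\le4K,\qquad \mathbb EH(W_j)\le\log(5+8K)\le2\log K.\tag{9}
$$

**Step 2: free energy.** For a law $\pi$ on $\mathbb R^{2\times d}$, define

$$
\mathcal E(\pi)=\mathrm{KL}(\pi\,\|\,\gamma)-K\,\mathbb E_\pi H.
$$

Put $\Gamma=K\mathcal LH+K^2\|\nabla H\|^2$. Let $\pi_j$ and $\pi_j^+$ be the laws of $W_j$ and $W_j^+$. We claim that

$$
\mathcal E(\pi_{j+1})-\mathcal E(\pi_j)\le-2\tau K\,\mathbb E_{\pi_j}\Delta_eH+4\tau+C\tau^2K^3.\tag{10}
$$

The argument also shows, by induction, that all the entropies involved are finite.

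*The gradient step.* For fixed $X$, consider the map $W\mapsto W+\tau K\nabla\psi(WX)X^\top$. It is the identity plus a smooth $\frac12$-Lipschitz map, hence a diffeomorphism. Its Jacobian has at most two eigenvalues different from $1$. They are $1+\tau K\|X\|^2\lambda_i$, where $\lambda_1,\lambda_2\in[-2,2]$ are the eigenvalues of $\nabla^2\psi(WX)$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, its log-determinant is at least

$$
\tau K\|X\|^2\Delta\psi(WX)-8\tau^2K^2.
$$

The map increases $\|W\|^2/2$ by at most $\tau K\langle WX,\nabla\psi(WX)\rangle+\tau^2K^2/2$. Change variables, and average over $X$ using the convexity of relative entropy. This gives

$$
\mathrm{KL}(\pi_j^+\|\gamma)\le\mathrm{KL}(\pi_j\|\gamma)-\tau K\,\mathbb E_{\pi_j}\mathcal LH+9\tau^2K^2.
$$

The increment $W_j^+-W_j$ has norm at most $\tau K$ and conditional mean $\tau K\nabla H(W_j)$. As $\|\nabla^2H\|_{\rm op}\le2$, we have

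$$
\mathbb EH(W_j^+)\ge\mathbb EH(W_j)+\tau K\,\mathbb E\|\nabla H(W_j)\|^2-\tau^2K^2.
$$

Together, these two bounds give

$$
\mathcal E(\pi_j^+)\le\mathcal E(\pi_j)-\tau\,\mathbb E_{\pi_j}\Gamma+10\tau^2K^3.\tag{11}
$$

*The noise step.* Let $(q_a)_{0\le a\le\tau}$ be the Ornstein–Uhlenbeck flow from $q_0=\pi_j^+$ to $q_\tau=\pi_{j+1}$. For $a>0$, $q_a$ has a smooth positive density and finite relative Fisher information $\mathcal I(q_a)=\mathbb E_{q_a}\|\nabla\log(q_a/\gamma)\|^2$. De Bruijn's identity (Bakry et al., 2014, Chapter 5) states that $\mathrm{KL}(q_0\|\gamma)-\mathrm{KL}(q_\tau\|\gamma)=\int_0^\tau\mathcal I(q_a)\,da$. Thus

$$
\mathcal E(\pi_{j+1})-\mathcal E(\pi_j^+)=-\int_0^\tau\big(\mathcal I(q_a)+K\,\mathbb E_{q_a}\mathcal LH\big)\,da.
$$

For any smooth Lipschitz vector field $\Theta$, integration by parts gives

$$
\mathcal I(q_a)\ge\mathbb E_{q_a}\big[2\langle\Theta,\nabla\log(q_a/\gamma)\rangle-\|\Theta\|^2\big]=\mathbb E_{q_a}\big[-2\operatorname{div}\Theta+2\langle\Theta,W\rangle-\|\Theta\|^2\big].
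$$

Choose $\Theta=K\nabla H+\Theta_e$, where $\Theta_e=(W-K\nabla H)ee^\top$. Then $\operatorname{div}\Theta_e=2-K\Delta_eH$ and $\langle\Theta_e,W-K\nabla H\rangle=\|\Theta_e\|^2$. The last integrand equals

$$
-2K\mathcal LH-K^2\|\nabla H\|^2+2K\Delta_eH-4+\|\Theta_e\|^2.
$$

Dropping $\|\Theta_e\|^2$, we obtain

$$
\mathcal E(\pi_{j+1})-\mathcal E(\pi_j^+)\le\int_0^\tau\mathbb E_{q_a}[\Gamma-2K\Delta_eH]\,da+4\tau.\tag{12}
$$

*Comparing $q_a$ with $\pi_j$.* Each function $f$ in (8) is an average of functions $\phi(WX,WX')$. For each such $\phi:\mathbb R^4\to\mathbb R$, the quantities $\nabla\phi$, $\nabla^2\phi$ and $\langle z,\nabla\phi(z)\rangle$ are bounded by a universal constant. Since $\|X\|,\|X'\|\le1$, the chain rule gives $\|\nabla f\|\le C$ and $|\mathcal Lf|\le C$, with no dependence on $d$.

The gradient step therefore changes $\mathbb Ef$ by at most $C\tau K$, and the flow changes it by at most $C\tau$. Replacing $q_a$ by $\pi_j$ in (12) costs at most $C\tau^2K^3$. Adding (11) cancels the terms in $\Gamma$ and proves (10).

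**Step 3: the averaged second-order condition.** We have $\mathcal E(\pi_0)\le0$, and $\mathcal E(\pi_N)\ge-2K\log K$ by (9). Summing (10) over $j<N$ gives

$$
\frac1N\sum_{j<N}\mathbb E\,\Delta_eH(W_j)\le\frac2K+C\tau K^2+\frac{\log K}{\tau N}\le\frac CK.
$$

At step $j$, set $\vartheta_j=\mathbb E\big[\langle e,G_0-G_1\rangle^2\,\mathbb I\{G_1\text{ is a neighbour of }G_0\}\big]$. The first line of (8) shows that $\mathbb E\Delta_eH(W_j)\ge\vartheta_j/(2Ks^2)$. We obtain the following counterpart of (4):

$$
\frac1N\sum_{j<N}\vartheta_j\le Cs^2.\tag{13}
$$

**Step 4: acceptance probability.** Write $V_j=V^0+V^1$, where $V^i=W_j^i/\sqrt{2K}$. If $\|x-\mu\|\le r\sqrt K$, then $\mathbb E\|V^0(x-\mu)\|^2\le r^2$. Applying Markov's inequality twice, we find that, outside an event of probability $2/9$,

$$
Q\{x:\|x-\mu\|\le r\sqrt K,\ \|V^0(x-\mu)\|>6r\}\le1/8.
$$

By (9), $\|V^1\|\le3$ outside an event of probability $2/9$. In that case, Definition 1 applied to both rows gives $Q\{x:\|V^1(x-\mu)\|>3r\}\le1/4$. So, with probability at least $1/2$, the set

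$$
\mathcal A=\{x:\|x-\mu\|\le r\sqrt K,\ \|V_j(x-\mu)\|\le9r\}
$$

has mass at least $1-\frac18-\frac18-\frac14=\frac12$. Its points have norm at most $\Lambda$ and are all neighbours of one another.

Given such a $V_j$, the event that $\mathcal A$ contains $G_0$ and at least half of $G_1,\dots,G_m$ has probability at least $1/4$. The acceptance indicator $a_j$ thus has mean at least $1/8$. Define $p=N^{-1}\sum_j\mathbb Ea_j\in[1/8,1]$.

**Step 5: bias.** Given $V_j$, let $\mathsf n(x)$ be the $Q$-mass of the neighbours of $x$.

If $\mathsf n(G_0)<1/4$, Hoeffding's inequality bounds the conditional acceptance probability by $e^{-m/8}\le s/(2\Lambda)$. Moreover, $\|G_0-\mu\|\le2\Lambda$ whenever $G_0$ is accepted.

If $\mathsf n(x)\ge1/4$, the neighbours $x'$ of $x$ with $|\langle e,x'-\mu\rangle|\le r$ have mass at least $1/8$. As in (5),

$$
\big(|\langle e,x-\mu\rangle|-r\big)_+^2\le8\int\langle e,x-x'\rangle^2\,\mathbb I\{x'\text{ is a neighbour of }x\}\,Q(dx').
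$$

Combining the two cases,

$$
\mathbb E\big[a_j\,|\langle e,G_0-\mu\rangle|\big]\le s+r+\sqrt{8\vartheta_j}.
$$

Average over $j$, and apply Jensen's inequality and (13). This gives $|\langle e,\mathbb E\hat g-p\mu\rangle|\le Cs$. The vector $\mathbb E\hat g-p\mu$ is deterministic and $e$ was arbitrary, so its norm is at most $Cs$. The bound $\|\hat g\|\le\Lambda$ holds by construction. ∎

### Proof of Theorem 3

Condition on data for which the event of Proposition 2 holds. That event is uniform in $u$, so Proposition 3 applies to each epoch, conditionally on the previous ones. Let $\mathbb E_t$ denote this conditional expectation. Convexity of $\mathcal R$ gives

$$
\langle\mathbb E_t\hat g_t,\,u_t-u^*\rangle\ge\tfrac18\big(\mathcal R(u_t)-\mathcal R(u^*)\big)-Cs\|u_t-u^*\|.\tag{14}
$$

Since $\Pi$ is nonexpansive,

$$
\|u_{t+1}-u^*\|^2\le\|u_t-u^*\|^2-2\eta\langle\hat g_t,u_t-u^*\rangle+\eta^2\Lambda^2.
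$$

Summing over $t$ yields $\sum_t\langle\hat g_t,u_t-u^*\rangle\le\rho\Lambda\sqrt T$. Each summand lies in $[-\rho\Lambda,\rho\Lambda]$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$,

$$
\sum_t\langle\mathbb E_t\hat g_t-\hat g_t,\,u_t-u^*\rangle\le\rho\Lambda\sqrt{2T\log(1/\delta)}.
$$

Let $E=T^{-1}\sum_t(\mathcal R(u_t)-\mathcal R(u^*))$. Combining these two bounds with (14),

$$
E\le\frac{Cs}T\sum_t\|u_t-u^*\|+C\rho\Lambda\sqrt{\frac{\log(e/\delta)}T}.
$$

The average of $\|u_t-u^*\|$ is at most $\rho$, which gives the term $\rho s$. If $\kappa>0$, this average is also at most $\sqrt{2E/\kappa}$. The inequality $Cs\sqrt{2E/\kappa}\le E/2+C^2s^2/\kappa$ then gives the term $s^2/\kappa$. Finally, $\mathcal R(\bar u)-\mathcal R(u^*)\le E$ by convexity. ∎
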